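# The Price of Closure: Sharp Precision Bounds for Residual Streams with Random Ternary Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits are needed to keep the additions of a deep residual network inside a finite set. Spallanzani et al. met this closure problem when quantizing MobileNetV2, and left the residual stream in full precision. We consider $n$ channels that receive $L$ independent symmetric ternary updates, each non-zero with probability $p\in[1/3,1)$, as happens in a class of randomly initialized networks. We prove that retaining a fixed fraction $r\in(0,1)$ of the variance of the exact stream requires
$$\frac r2\log_2(2\pi pL)-o(1)$$
bits per channel as $L\to\infty$, uniformly in $n$. The bound holds for every addition rule fixed before the updates are drawn, including rules that mix channels, change with the block or inject fresh noise. An explicit rule matches it up to $o(1)$ bits when $n/\log L\to\infty$. In the same regime, the best ternary stream retains a fraction $(2+o(1))/\log_3L$ of the variance. The main step is a rigidity theorem: nearly optimal rules must be nearly linear over short windows.

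## 1 Introduction

Deep neural networks are increasingly run on devices where memory and energy are scarce. Quantized neural networks (QNNs) meet these constraints by confining weights and representations to a small set, such as $Q=\{-1,0,+1\}$. Spallanzani, Cavigelli, Leonardi, Bertogna and Benini [1] showed that feedforward QNNs can approximate every Lipschitz function on a hypercube, and trained ternary networks by annealing additive noise.

Their quantization stops at residual connections [2], because a sum of ternary vectors need not be ternary. For MobileNetV2 [3] they quantize the branches, which carry about 70% of the operations, and keep the stream that joins them in full precision. They leave open the design of an algebra with a closure property [1, Section 5].

Such an algebra has much freedom. It could round at random, use different levels in different blocks, or encode all channels jointly. We determine how much this freedom can achieve in a deep stream whose updates are independent, symmetric and ternary, with variance $p\in[1/3,1)$. We measure an algebra by its *fidelity*, the fraction of the variance of the exact sum that can be recovered from the final state.

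In this model, our contributions are the following.

1. We prove a lower bound valid at every depth and width. It shows that a fixed number $b$ of bits per channel gives fidelity at most $(2b+o(1))/\log_2L$ after $L$ blocks.
2. We show that an algebra which attains a fixed fidelity with asymptotically minimal precision is nearly linear on most windows of bounded length.
3. We deduce that a fixed fidelity $r\in(0,1)$ costs at least $\frac r2\log_2(2\pi pL)-o(1)$ bits per channel.
4. We construct an algebra, *Progressive Freezing*, that attains the asymptotic bounds in 1 and 3 when the number of channels grows faster than $\log L$.

## 2 Related work

Real-valued shortcuts between quantized branches were used in Bi-Real Net [4] and then in [1]. The theory of [1] was developed further in [5] for feedforward networks. Blumenfeld et al. [6] derived a mean-field trade-off between depth and the number of activation levels in random feedforward networks. Soltanalian [7] showed that writing a residual state back to a fixed grid can erase small updates, and gave sufficient register widths for error feedback. These two analyses concern specified quantizers or arithmetic, whereas we optimize over all rules.

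The closest results come from data streams. Braverman, Garg and Woodruff [8] proved that estimating a sum of $L$ random signs with suitable constant accuracy takes $\Omega(\log L)$ bits, and that $n$ such sums take $\Omega(n\log L)$ bits. Later work treats more strongly biased coins [9] and several passes [10]. These bounds hold up to constant factors. To our knowledge, neither the leading constant $r/2$ nor the additive term was known.

The problem can also be read as lossy computation of a sum along a line of relays. Cuff et al. [11] gave inner and outer bounds for two links. Yang et al. [12] gave bounds for Gaussian data that meet as the distortion tends to zero on a fixed network. Here the relative distortion is fixed and the length grows.

Several of our tools have known origins. The decomposition of entropy in Lemma 1 is the information cost of [8], which we test against a Doob martingale. The potential in Lemma 2, a covariance with an auxiliary Gaussian vector, is related to the spread in the maximum overhang problem [13] and to a functional of martingale transport [14]. That lemma also uses the standard damping of high degrees by noise [15]. Lemma 3 is an elementary, error-tolerant relative of the Zamir–Feder inequality [16].

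## 3 A mathematical formulation of closed residual algebras

Fix $p\in[1/3,1)$. Let $n\ge1$ be the number of channels and $L\ge2$ the number of blocks. Let $(\mathcal F_\ell)_{\ell=0}^L$ be a filtration, where $\mathcal F_\ell$ describes the first $\ell$ blocks. The **updates** $u^\ell\in Q^n$ are $\mathcal F_\ell$-measurable. We assume throughout that $u^\ell$ is independent of $\mathcal F_{\ell-1}$ and has independent components, with
$$\mathbb P(u^\ell_i=+1)=\mathbb P(u^\ell_i=-1)=p/2 .$$
After subtracting the fixed input, the **full-precision stream** is $x^\ell=u^1+\dots+u^\ell$.

This assumption allows branches that read the stream. Suppose that each branch ends with the layer $u_i=\sigma(\langle\omega_i,h\rangle+\nu_i)$, where $h$ is any hidden vector with entries $\pm1$ and $\sigma$ is a ternary quantizer with symmetric thresholds. Draw this layer's parameters afresh, with i.i.d. symmetric ternary weights and independent i.i.d. symmetric biases having a density. Then the conditional law of $u$ does not depend on $h$, and the thresholds determine $p$. For reference, the thresholds $\pm0.5$ of [1] give $p\approx0.62$ on a standard Gaussian argument.

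A **closed algebra** is a finite set $A$, an element $a^0\in A$ and an operation $\oplus:A\times Q^n\to A$. It produces the states $a^\ell=a^{\ell-1}\oplus u^\ell$. A ternary stream is the case $A=Q^n$.

Our lower bounds cover a larger class. A **finite representation** is an adapted process $(a^\ell)$ in a finite set $A$ such that $a^0$ is constant and the law of $a^\ell$ given $\mathcal F_{\ell-1}$ depends only on $\ell$ and $a^{\ell-1}$. This class includes:

- algebras that vary with the block or use fresh noise, such as stochastic rounding;
- block-by-block simulations $a^\ell=\psi^\ell(\xi^\ell,a^{\ell-1})$ of a random full-precision network, where $\xi^1,\dots,\xi^L$ are its independent block parameters and the maps $\psi^\ell$ are arbitrary but fixed.

The **precision** $b$ and the **fidelity** $\rho$ of a finite representation are
$$b=\frac{\log_2|A|}{n},\qquad \rho=1-\min_{D:A\to\mathbb R^n}\frac{\mathbb E|x^L-D(a^L)|^2}{npL}.$$
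Any auxiliary register carried between blocks counts as part of $A$. Logarithms without a subscript are natural.

**Theorem 1 (Lower bound at every depth).** *Every finite representation satisfies, for every integer $m\ge1$,*
$$b\ \ge\ \frac\rho2\cdot\frac{L}{L+m}\,\log_2m .$$
*In particular, $m=\lceil L/\log L\rceil$ gives $b\ge(1-o(1))\frac\rho2\log_2L$, uniformly in $n$ and $\rho$.*

To find the additive term, we need the structure of representations that come close to this bound. Define the martingale
$$f^L=\mathbb E[x^L\mid a^L],\qquad f^\ell=\mathbb E[f^L\mid\mathcal F_\ell].$$
By the Markov property, $f^\ell$ is a function of $a^\ell$, and $f^0=0$. For a window of length $B$ ending at block $T\ge B$, set
$$\Delta=f^T-f^{T-B},\qquad S=x^T-x^{T-B},\qquad C=\frac{\mathbb E[\Delta S^{\mathsf T}\mid a^{T-B}]}{pB}.$$
Thus $CS$ is the best linear prediction of $\Delta$ from $S$, given the state at the start of the window. We define
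$$c^B_T=\frac{\mathbb E\langle\Delta,S\rangle}{npB}=\frac{\mathbb E\operatorname{tr}C}{n},\qquad q^B_T=\frac{\mathbb E|\Delta|^2}{npB},\qquad \lambda^B_T=\frac{\mathbb E\|C\|_F^2}{n}.$$
Since $S$ is independent of $a^{T-B}$, Pythagoras' theorem and the Cauchy–Schwarz inequality give
$$\mathbb E|\Delta-CS|^2=npB\,(q^B_T-\lambda^B_T),\qquad (c^B_T)^2\le\lambda^B_T\le q^B_T. \tag{1}$$

**Theorem 2 (Rigidity).** *Fix $r\in(0,1)$. Consider a sequence of finite representations with $L\to\infty$, arbitrary $n$, $\rho\ge r$ and $b\le(\frac r2+o(1))\log_2L$. Then $\rho\to r$ and, for every fixed $B$,*
$$\frac1L\sum_{T=B}^L\Big(|c^B_T-r|+|q^B_T-r|+(q^B_T-\lambda^B_T)\Big)\longrightarrow0 .$$

By (1), on most windows $\Delta$ is a linear image of $S$ up to a vanishing error per channel. The error eventually falls below the spacing of the integers. The state must then hold as much information about the window as $rn$ exact counters, and this fixes the additive term.

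**Theorem 3 (Sharp lower bound).** *For every $r\in(0,1)$ and $\delta>0$ there is $L_0=L_0(p,r,\delta)$ such that, for all $L\ge L_0$ and all $n\ge1$, every finite representation with fidelity at least $r$ satisfies*
$$b\ \ge\ \frac r2\log_2(2\pi pL)-\delta .$$

In particular, a fully ternary network that simulates our random residual network block by block, with fidelity $r$, must be wider than its stream by a factor of at least $\frac r2\log_3(2\pi pL)-o(1)$. Theorems 1–3 are proved in Appendix A.

## 4 The *Progressive Freezing* algebra

A simple algebra adds $rn$ channels exactly and discards the others. Encoding the retained channels jointly takes about $\frac r2\log_2(2\pi epL)$ bits per channel, which exceeds Theorem 3 by $\frac r2\log_2e$.

The gap can be closed because partial sums are smaller in the early blocks. We start with slightly more than $rn$ active channels and, as the sums grow, freeze a few of them at low precision.

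Fix $\delta>0$, an integer $J\ge1$ and integers $n\ge k_1\ge\dots\ge k_J\ge1$. Set
$$T_i=\lfloor iL/J\rfloor,\qquad V_i=piL/J,\qquad M=\lceil\log L\rceil .$$
Epoch $i$ consists of the blocks $T_{i-1}<\ell\le T_i$. Let $\zeta$ round to the nearest point of $\{j\sqrt L/M: j\in\mathbb Z,\ |j|\le M^2\}$.

> **Algorithm 1: Progressive Freezing**
>
> The state holds the block index, the exact sums of the active channels and the values of the frozen channels. Initially channels $1,\dots,k_1$ are active and equal to zero. At each block of epoch $i$:
>
> 1. If this is the first block of the epoch and $i>1$, apply $\zeta$ to channels $k_i+1,\dots,k_{i-1}$ and freeze them.
> 2. Add the update exactly to channels $1,\dots,k_i$, and advance the index.
> 3. If the squared norm of the active channels exceeds $(1+\delta)k_iV_i$, enter an absorbing overflow state.
>
> The read-out returns the stored values, and zero on the other channels. After an overflow it returns zero.

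Since the index belongs to the state, this is a single deterministic operation $\oplus$. States with index $L$ are left unchanged.

**Theorem 4 (Matching construction).** *Let $L\to\infty$ and $n/\log L\to\infty$. With suitable parameters, Algorithm 1 attains:*

*(i) for each fixed $r\in(0,1)$, fidelity at least $r$ with precision at most $\frac r2\log_2(2\pi pL)+o(1)$;*

*(ii) for each fixed $b>0$, fidelity at least $(2b-o(1))/\log_2L$ with precision at most $b$.*

The proof is in Appendix A. Combining it with Theorems 1 and 3 gives the optimal trade-off.

**Corollary 1.** *Let $L\to\infty$ and $n/\log L\to\infty$. For fixed $r\in(0,1)$, the least precision of a closed algebra with fidelity at least $r$ is*
$$\frac r2\log_2(2\pi pL)+o(1).$$
*The greatest fidelity of a closed algebra on $Q^n$ is $(2+o(1))/\log_3L$.*

## 5 Conclusions

For independent ternary updates, the full-precision stream kept in [1] cannot be replaced by an algebra whose precision and positive fidelity are both independent of the depth. For wide streams we determined the necessary precision up to $o(1)$ bits per channel. Fresh noise does not improve on a deterministic rule at this accuracy.

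These results concern deep streams and rules chosen before the random updates are drawn. They do not exclude good rules for the short chains of MobileNetV2, or retraining tailored to a given network. The construction receives the updates as inputs, so for block-by-block simulation of a separate full-precision network we claim only the lower bounds.

## A Proofs

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, in nats. Put $\beta=b\log2$, so that $H(a^\ell)\le n\beta$. Write $c_\ell=c^1_\ell$ and $q_\ell=q^1_\ell$.

Both $f^\ell$ and $x^\ell$ are martingales, so their increments at different blocks are orthogonal. Hence $c^B_T$ and $q^B_T$ are the averages of $c_\ell$ and $q_\ell$ over $T-B<\ell\le T$. Also $\mathbb E\langle f^L,x^L\rangle=\mathbb E|f^L|^2=\rho npL$, which gives
$$\sum_{\ell=1}^Lc_\ell=\sum_{\ell=1}^Lq_\ell=\rho L. \tag{2}$$

The assumption $p\ge1/3$ enters through the inequality
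$$\mathbb Ee^{\langle y,u^\ell\rangle}=\prod_i(1-p+p\cosh y_i)\le e^{p|y|^2/2}. \tag{3}$$
It follows by comparing Taylor coefficients, since $(2k)!/(2^kk!)\ge3^{k-1}\ge p^{1-k}$ for $k\ge1$.

**Lemma 1.** *For $1\le j\le T\le L$, the quantity $D_{j,T}=H(a^T\mid a^{j-1})-H(a^T\mid a^j)$ is non-negative, and for every $\tau>0$,*
$$\frac{D_{j,T}}n\ \ge\ \frac{c_j}\tau-\frac{q_j+\dots+q_T}{2\tau^2}.$$

*Proof.* The Markov property gives $H(a^T\mid a^j)=H(a^T\mid\mathcal F_j)\le H(a^T\mid a^{j-1},u^j)$. Since $u^j$ is independent of $a^{j-1}$,
$$D_{j,T}\ge I(a^T;u^j\mid a^{j-1})=I\big(u^j;(a^{j-1},a^T)\big)\ge0 .$$
Set $y=(f^T-f^{j-1})/(p\tau)$, which is a function of $(a^{j-1},a^T)$. Apply the Gibbs inequality $\mathrm{KL}(P\|P_0)\ge\mathbb E_PF-\log\mathbb E_{P_0}e^F$ to the conditional and unconditional laws of $u^j$, with $F(u)=\langle y,u\rangle$. By (3),
$$D_{j,T}\ge\mathbb E\langle y,u^j\rangle-\frac p2\,\mathbb E|y|^2 .$$
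Finally, $\mathbb E\langle f^T-f^{j-1},u^j\rangle=npc_j$ and $\mathbb E|f^T-f^{j-1}|^2=np(q_j+\dots+q_T)$. ∎

### Proof of Theorem 1

Apply Lemma 1 to every pair $(j,\tau)\in\{1,\dots,L\}\times\{1,\dots,m\}$, with $T=\min(j+\tau-1,L)$, and add the inequalities.

On the left, group the pairs by $j+\tau$. There are fewer than $L+m$ groups. Within a group, $T$ is fixed and the indices $j$ are distinct, so the group contributes at most $\sum_{j\le T}D_{j,T}/n=H(a^T)/n\le\beta$.

On the right, fix $\tau$. Each $q_i$ occurs at most $\tau$ times, so by (2) the contribution is at least $\rho L/\tau-\rho L/(2\tau)$. Therefore
$$(L+m)\beta\ \ge\ \frac{\rho L}2\sum_{\tau=1}^m\frac1\tau\ \ge\ \frac{\rho L}2\log m .\qquad∎$$

### Proof of Theorem 2

We recall de Bruijn's identity (see [17]). If $Y$ has finite second moment and $Z$ is an independent standard Gaussian vector, then for $s>0$
$$\frac{d}{ds}\,h(Y+\sqrt sZ)=\frac1{2s}\,\mathbb E\big|\mathbb E[Z\mid Y+\sqrt sZ]\big|^2. \tag{4}$$
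The next lemma bounds $c^B_T$ essentially by the linear part $\lambda^B_T$ alone.

**Lemma 2.** *Let $B\le L$ and $\varepsilon\in(0,1)$. With $G$ a standard Gaussian variable, set*
$$\vartheta=\mathbb E\big[G^2\,\mathbf 1\{|G|\le\sqrt{p/B}/\varepsilon\}\big],\qquad \kappa=\frac{2\beta+1}{\log(L/\log L)} .$$
*There are numbers $e_T\ge0$, for $B\le T\le L$, such that*
$$\vartheta\,c^B_T\le\sqrt{\kappa\,(\lambda^B_T+\varepsilon^2q^B_T)}+e_T,\qquad \frac1L\sum_{T=B}^Le_T\le\frac1\varepsilon\sqrt{\frac B{\log L}} .$$

*Proof.* Fix $t_0\in\{0,\dots,B-1\}$. Along the blocks $t=t_0,t_0+B,\dots$ we construct couplings of $a^t$ with a standard Gaussian vector $Y\in\mathbb R^n$, and follow the potential $\mathbb E\langle f^t,Y\rangle$. At $t_0$ we take $Y$ independent of $a^{t_0}$, so the potential starts at zero. By Cauchy–Schwarz it never exceeds $n\sqrt{pL}$.

Suppose that $a=a^{T-B}$ has been coupled with $Y$. Given $a$, draw $(a^T,S)$ from its conditional law, independently of $Y$. Then $\mathbb E[\Delta\mid a,Y]=0$.

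*Step 1: Gaussian noise correlated with the updates.* Put $\bar S=S/\sqrt{pB}$ and $\chi(z)=z\,\mathbf 1\{|z|\le\sqrt{p/B}/\varepsilon\}$. Let $\phi$ be the standard Gaussian density. Given all the previous variables, draw $Z\in\mathbb R^n$ with density
$$\prod_{i=1}^n\big(1+\varepsilon\bar S_i\chi(z_i)\big)\phi(z_i).$$
This is a probability density because $\chi$ is odd and $|\bar S_i|\le\sqrt{B/p}$. Given $(a,Y)$, the $\bar S_i$ are independent and centered. Hence $Z$ is standard Gaussian and independent of $(a,Y)$. Its mean given the previous variables is $\varepsilon\vartheta\bar S$, so
$$\mathbb E\langle\Delta,Z\rangle=\varepsilon\vartheta\,n\sqrt{pB}\;c^B_T. \tag{5}$$

For $U\subseteq\{1,\dots,n\}$, let $\Delta_U=\mathbb E[\Delta\prod_{i\in U}\bar S_i\mid a]$. Bayes' rule gives
$$\mathbb E[\Delta\mid a,Y,Z]=\sum_{U\ne\emptyset}\varepsilon^{|U|}\Delta_U\prod_{i\in U}\chi(Z_i).$$
The products of the $\chi(Z_i)$ are orthogonal and have norm at most one. Moreover, $\sum_{|U|=1}|\Delta_U|^2=pB\|C\|_F^2$, and Bessel's inequality gives $\sum_U|\Delta_U|^2\le\mathbb E[|\Delta|^2\mid a]$. Thus
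$$\mathbb E\big|\mathbb E[\Delta\mid a,Y,Z]\big|^2\le\varepsilon^2npB\,(\lambda^B_T+\varepsilon^2q^B_T). \tag{6}$$

*Step 2: choice of the noise level.* Put $s_0=(\log L)/L$ and $\hat Z_s=\mathbb E[Z\mid a,Y+\sqrt sZ]$. We have
$$h(Y+Z\mid a)\le h(Y)+\tfrac n2\log2,\qquad h(Y+\sqrt{s_0}Z\mid a)\ge h(Y\mid a)\ge h(Y)-n\beta .$$
Applying (4) conditionally on $a$, we obtain $\int_{s_0}^1\mathbb E|\hat Z_s|^2\,ds/s\le n(2\beta+\log2)$. Choose $s\in[s_0,1]$ with $\mathbb E|\hat Z_s|^2\le n\kappa$. Since $\hat Z_s$ is a function of $(a,Y,Z)$, (6) yields
$$\mathbb E\langle\Delta,\hat Z_s\rangle\le\varepsilon n\sqrt{pB}\,\sqrt{\kappa(\lambda^B_T+\varepsilon^2q^B_T)}. \tag{7}$$

*Step 3: the next coupling.* Let $W=Y+\sqrt sZ$. Draw $Y'$ from the law of $Y$ given $(a,W)$, conditionally independently of everything else. Then $(a,Y')$ has the law of $(a,Y)$, so $Y'$ is standard Gaussian. Its mean given all the other variables is
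$$W-\sqrt s\,\hat Z_s=Y+\sqrt s\,(Z-\hat Z_s).$$
Since $f^{T-B}$ is a function of $a$ and $\mathbb E\langle\Delta,Y\rangle=0$, we get
$$\mathbb E\langle f^T,Y'\rangle-\mathbb E\langle f^{T-B},Y\rangle=\mathbb E\langle\Delta,Y'\rangle=\sqrt s\;\mathbb E\langle\Delta,Z-\hat Z_s\rangle .$$
If this number is positive, continue with the coupling $(a^T,Y')$. Otherwise continue with $(a^T,Y)$, which leaves the potential unchanged. In both cases the increase $g_T\ge0$ of the potential satisfies
$$\mathbb E\langle\Delta,Z-\hat Z_s\rangle\le g_T/\sqrt{s_0}.$$
Together with (5) and (7), this proves the first claim with $e_T=g_T/(\varepsilon n\sqrt{pBs_0})$. For each of the $B$ choices of $t_0$, the $g_T$ sum to at most $n\sqrt{pL}$. This proves the second claim. ∎

*Proof of Theorem 2.* Theorem 1 gives $\rho\to r$. We drop the indices $B,T$ and write $\operatorname{Av}(y)=\frac1L\sum_{T=B}^Ly_T$.

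In the sum over windows, every block has total weight at most one, and all but at most $2B$ blocks have weight exactly one. Also $|c_\ell|\le\sqrt{q_\ell}\le\sqrt L$. Hence (2) gives
$$\operatorname{Av}(q)\le\rho,\qquad \operatorname{Av}(c)\to r .$$

Write $y_+=\max(y,0)$. By Lemma 2 and (1),
$$(c-\sqrt{r\lambda})_+\le\Big(1-\vartheta+(\sqrt\kappa-\sqrt r)_++\varepsilon\sqrt\kappa\Big)\sqrt q+e .$$
The hypothesis on $b$ gives $\limsup\kappa\le r$, and $\operatorname{Av}(\sqrt q)\le1$. Therefore $\limsup\operatorname{Av}((c-\sqrt{r\lambda})_+)\le1-\vartheta+\varepsilon$. As $\varepsilon\to0$ we have $\vartheta\to1$, so this upper limit is zero.

Now consider the identity
$$(\sqrt\lambda-\sqrt r)^2+(q-\lambda)+2(\sqrt{r\lambda}-c)_+=q+r-2c+2(c-\sqrt{r\lambda})_+ .$$
The average of the right side has upper limit at most zero. The three terms on the left are non-negative, so each has average tending to zero. By Cauchy–Schwarz, the same holds for $|\lambda-r|$ and $|\sqrt{r\lambda}-r|$. It then holds for $|q-r|$ and $|c-r|$ by the triangle inequality. ∎

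### Proof of Theorem 3

Let $H_B$ be the entropy of one component of a sum of $B$ updates. We first show that near-linearity forces the state to pay this entropy about $rn$ times.

**Lemma 3.** *For $B\le T\le L$ and every $\eta>0$,*
$$\frac{H(a^T\mid a^{T-B})}{n}\ \ge\ (2c^B_T-\lambda^B_T-2\eta)\,H_B-\frac6\eta\sqrt{pB\,(q^B_T-\lambda^B_T)} .$$

*Proof.* Condition on a value of $a^{T-B}$. Then $C$ is a fixed matrix, $\Delta$ is a function of $a^T$, and $S$ has independent integer components of entropy $H_B$. Put $R=\Delta-CS$.

Select columns $C_{i_1},C_{i_2},\dots$ greedily, each at distance at least $\eta$ from the span of the earlier ones. Suppose that the process stops after $d$ columns, and let $P$ be the orthogonal projection onto their span. Every column of $C-PC$ has norm less than $\eta$. Hence
$$\operatorname{tr}C\le\operatorname{tr}(PC)+n\eta\le\tfrac12\big(d+\|C\|_F^2\big)+n\eta. \tag{8}$$

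Let $z_1,\dots,z_d$ be the Gram–Schmidt orthonormalization of the selected columns. Then $\gamma_j=\langle z_j,C_{i_j}\rangle\ge\eta$ and
$$\langle z_j,\Delta\rangle=\gamma_jS_{i_j}+\sum_{i\notin\{i_1,\dots,i_j\}}\langle z_j,C_i\rangle S_i+\langle z_j,R\rangle .$$
Given $\Delta$, reveal first the unselected components of $S$, and then $S_{i_d},\dots,S_{i_1}$ in this order. Just before $S_{i_j}$ is revealed, we can compute $S_{i_j}+\langle z_j,R\rangle/\gamma_j$. Rounding it to a nearest integer gives $S_{i_j}+N_j$, where $N_j$ is an integer and $|N_j|\le2|\langle z_j,R\rangle|/\eta$. By the chain rule,
$$H(S\mid\Delta)\le(n-d)H_B+\sum_{j=1}^dH(N_j).$$

For an integer variable $N$ and $t>0$, the Gibbs inequality gives
$$H(N)\le t\,\mathbb EN^2+\log\sum_{k\in\mathbb Z}e^{-tk^2}\le t\,\mathbb EN^2+2/t .$$
Optimizing in $t$ yields $H(N)\le\sqrt{8\,\mathbb EN^2}$. By the Cauchy–Schwarz and Bessel inequalities, $\sum_jH(N_j)\le6\sqrt{n\,\mathbb E|R|^2}/\eta$. Therefore, still conditionally,
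$$H(a^T)\ge I(S;\Delta)\ge dH_B-\frac6\eta\sqrt{n\,\mathbb E|R|^2}.$$
Bound $d$ from below by (8). Then average over $a^{T-B}$, using (1) and the concavity of the square root. ∎

*Proof of Theorem 3.* Suppose that the theorem fails. Then there are $\delta'>0$ and a sequence of finite representations with $L\to\infty$, $\rho\ge r$ and
$$\beta\le\tfrac r2\log(2\pi pL)-\delta'. \tag{9}$$
Theorem 2 applies to this sequence. Fix $B$. Telescoping $H(a^T)$ and averaging over $T$ gives
$$\beta\ \ge\ \frac1{nL}\sum_{T=B}^LH(a^T\mid a^{T-B})+\frac1{nL}\sum_{T=B}^L\sum_{j=1}^{T-B}D_{j,T}. \tag{10}$$

*The recent blocks.* By Lemma 3 and Theorem 2, the first term in (10) has lower limit at least $(r-2\eta)H_B$ for every $\eta>0$. It is therefore at least $rH_B-o(1)$.

*The earlier blocks.* Apply Lemma 1 with $\tau=T-j+1>B$. The second term in (10) is at least $\frac1L\sum_{j=1}^L(c_jv_j-\frac12q_jw_j)$, where
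$$v_j=\sum_{\tau=B+1}^{L-j+1}\frac1\tau,\qquad w_j=\sum_{\tau=B+1}^L\frac{K_j(\tau)}{\tau^2}.$$
Here $K_j(\tau)$ counts the intervals of $\tau$ consecutive integers in $\{1,\dots,L\}$ that contain $j$. Since $\sum_jK_j(\tau)=\tau(L-\tau+1)$,
$$\Sigma:=\sum_jv_j=\sum_jw_j=\sum_{\tau=B+1}^L\frac{L-\tau+1}\tau\ \ge\ L\Big(\log\frac L{B+1}-1\Big).$$
By (2), we can write
$$\frac1L\sum_j\Big(c_jv_j-\frac{q_jw_j}2\Big)=\frac{\rho\Sigma}{2L}+\frac1L\sum_j(c_j-\rho)(v_j-\log L)+\frac1{2L}\sum_j(q_j-\rho)(\log L-w_j). \tag{11}$$

We have $K_j(\tau)\le\tau$, with equality when $\tau\le\min(j,L-j+1)$. Hence
$$|v_j-\log L|\le\log\frac L{L-j+1}+O_B(1),\qquad 0\le\log L-w_j\le\log\frac L{\min(j,L-j+1)}+O_B(1).$$
For the uniform probability on $\{1,\dots,L\}$, both sequences thus have bounded fourth moments. All norms below refer to this probability.

Theorem 2, with windows of length one, gives $\|c_j-\rho\|_1\to0$ and $\|q_j-\rho\|_1\to0$. Since $c_j^2\le q_j$, the norm $\|c_j-\rho\|_2$ is bounded, so interpolation gives $\|c_j-\rho\|_{4/3}\to0$. By Hölder's inequality, the middle term on the right of (11) tends to zero.

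Next, $0\le(\rho-q_j)_+\le1$, so $\|(\rho-q_j)_+\|_2\to0$. Since $\log L-w_j\ge0$, the last term of (11) is at least $-o(1)$ by Cauchy–Schwarz.

Substituting in (10) and using $\rho\ge r$, we obtain for every fixed $B$
$$\liminf\Big(\beta-\frac r2\log L\Big)\ \ge\ r\Big(H_B-\frac12\log(B+1)-\frac12\Big). \tag{12}$$

*The limit $B\to\infty$.* Let $X_B$ be a sum of $B$ independent copies of $u^1_1$. Since $p<1$, its lattice span is one. The local limit theorem [18, Chapter VII] then implies that the densities
$$\phi_B(t)=\sqrt{pB}\;\mathbb P\big(X_B=\lfloor t\sqrt{pB}\rfloor\big)$$
converge uniformly to $\phi$. In particular, $\phi_B<1$ for large $B$. Since $H_B-\frac12\log(pB)=-\int\phi_B\log\phi_B$, Fatou's lemma gives
$$\liminf_{B\to\infty}\Big(H_B-\frac12\log B\Big)\ge\frac12\log(2\pi ep).$$
The right side of (12) therefore has lower limit at least $\frac r2\log(2\pi p)$. This contradicts (9). ∎

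### Proof of Theorem 4

Fix $\delta\in(0,1)$ and $J$, and put $G_i=\frac12\log(2\pi eV_i)$. We estimate the size and fidelity of Algorithm 1, and then choose the $k_i$.

*Size.* By comparison with disjoint unit cubes, a ball of radius $t$ in $\mathbb R^k$ contains at most $(2\pi e/k)^{k/2}(t+\sqrt k/2)^k$ integer points. For large $L$, the active channels thus take at most $e^{k_i(G_i+\delta)}$ values during epoch $i$. Including the frozen channels, the index and the overflow state,
$$\log|A|\le\max_ik_i(G_i+\delta)+(k_1-k_J)\log(2M^2+1)+\log(L+2). \tag{13}$$

*Overflow.* Let $y^\ell$ be the first $k_i$ components of $x^\ell$, and let $0<t<1$. For a standard Gaussian $Z\in\mathbb R^{k_i}$ we have $e^{t|y|^2/(2V_i)}=\mathbb E_Ze^{\sqrt{t/V_i}\,\langle Z,y\rangle}$. Since $pT_i\le V_i$, (3) gives
$$\mathbb Ee^{t|y^{T_i}|^2/(2V_i)}\le\mathbb Ee^{t|Z|^2/2}=(1-t)^{-k_i/2}.$$
Apply Doob's maximal inequality to the submartingale $e^{t|y^\ell|^2/(2V_i)}$ with $t=\delta/(1+\delta)$, and sum over the epochs. The probability $\Pi$ of an overflow satisfies
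$$\Pi\le J\big((1+\delta)e^{-\delta}\big)^{k_J/2}. \tag{14}$$

*Fidelity.* Every component $X$ of every $x^\ell$ has $\mathbb EX^4\le3L^2$. Distinguishing whether $|X|\le M\sqrt L$, we get
$$\mathbb E(X-\zeta(X))^2\le\frac L{4M^2}+\frac{\mathbb EX^4}{M^2L}\le\frac{4L}{M^2}.$$
First run the algorithm without the overflow rule. A channel that is last active in epoch $i$ has mean squared error $p(L-T_i)$, plus at most $4L/M^2$ if it is frozen. A channel that is never active has error $pL$. By Cauchy–Schwarz, restoring the overflow rule adds at most $k_1L\sqrt{3\Pi}$ to the total error. Hence
$$\rho\ \ge\ \frac1{nL}\sum_{i=1}^Jk_i(T_i-T_{i-1})-\frac{4(k_1-k_J)}{npM^2}-\frac{k_1\sqrt{3\Pi}}{np}. \tag{15}$$

*Part (i).* Choose $J$ so that $\frac1J\sum_{i=1}^J\log(i/J)\le-1+\delta$. The mean $\bar G$ of the $G_i$ then satisfies $\bar G\le\frac12\log(2\pi pL)+\delta/2$. Set
$$\beta_0=r\bar G+\delta,\qquad k_i=\lceil n\beta_0/G_i\rceil .$$
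The $k_i$ are non-increasing and $k_i/n\to r<1$, so they are admissible for large $L$. Since $G_J-G_1=\frac12\log J$, we have $k_1-k_J=O(n/\log L)$. As $\log L=o(n)$, (13) gives
$$\frac{\log|A|}n\le\beta_0+\delta+o(1)\le\frac r2\log(2\pi pL)+3\delta$$
for large $L$.

Next, $T_i-T_{i-1}\ge L/J-1$, and $\frac1J\sum_i1/G_i\ge1/\bar G$ by convexity. The first term of (15) is thus at least $(1-J/L)(r+\delta/\bar G)$. Since $k_J/\log L\to\infty$, (14) gives $\Pi=O(1/L)$. Hence
$$\rho\ge r+\delta/\bar G-o(1/\log L)\ge r$$
for large $L$. Since $\delta$ is arbitrary, (i) follows.

*Part (ii).* Take $J=1$ and $k_1=\lfloor(1-\delta)\,nb\,(\log2)/G_1\rfloor$. Then $k_1\to\infty$ and $k_1=o(n)$. By (13), the precision is at most $b$ for large $L$. By (14), $\Pi\to0$, so (15) gives
$$\rho\ge(1-o(1))\frac{k_1}n=(1-\delta-o(1))\frac{2b}{\log_2L}.$$
Since $\delta$ is arbitrary, (ii) follows. ∎
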